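\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Feas}{\mathcal{C}}

\title{A short proof of the quadratic reduction for resource allocation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schoot Uiterkamp, Gerards, and Hurink showed that, under submodular constraints, an allocation that minimizes $\sum_i a_i f(x_i/a_i+b_i)$ for $f(y)=\frac12y^2$ does so for every convex function~$f$. Their proof depends on a local-to-global optimality theorem for separable convex optimization. We give a self-contained proof that needs no optimality conditions, derivatives, or decomposition of the optimal solution. It rests on one observation: of any two distinct feasible allocations, one can move toward the other by a transfer from a richer to a poorer activity. The proof covers continuous variables with arbitrary weights $a_i$ and integer variables with equal weights. The original preprint also claims the integer case with unequal weights. We show that this claim is false for every such weight vector.
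\end{abstract}

\section{Introduction}
\label{sec_intro}

In a resource allocation problem (RAP), a fixed amount of resource is split among $n$ activities at minimum cost, subject to bounds on what certain groups of activities receive. Schoot Uiterkamp, Gerards, and Hurink \cite{SGH} consider \emph{$(a,b,f)$-separable} costs $\sum_i a_i f(x_i/a_i+b_i)$ with $f$ convex, which extend the $d$-separable costs of \cite{Veinott}. Their main result is a reduction: under box, generalized bound, nested, laminar, or submodular constraints, a solution that is optimal for $f(y)=\frac12y^2$ is optimal for all~$f$. Fast algorithms for quadratic RAPs thus solve the entire class.

The proof in \cite{SGH} has two parts.\footnote{All statement numbers and comments refer to the arXiv version of August 2020.} The first (Theorem~1 there) is a short deduction of the reduction from the hypothesis that optimality is characterized by one-sided derivatives along pairwise exchanges. The second part, which carries the difficulty and yields the reduction itself (Corollary~1 there), is that this hypothesis holds. For submodular constraints, it is quoted from \cite{Groenevelt,FujishigeBook}. For laminar constraints, it is also derived from a conic decomposition algorithm and three lemmas. The later extensions in \cite{SU} build on the result of \cite{SGH}.

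Several cases of the reduction were known earlier, for continuous variables \cite{Fujishige1980,DuttaRay,Nagano} and, without weights, for integer variables \cite{FM1}. The shortest complete route that we know from this literature (see also \cite{FujishigeBook,Bach,FM2}) has three steps. One shows that tight sets are closed under union and intersection. One then sorts the activities and shows that the level sets of the quadratic optimum form a chain of tight sets; with integer variables, the chain has to be built from nearly uniform blocks \cite[Theorem~3.3]{FM1}. Finally, one turns this chain into an inequality for~$f$, either by summation by parts against subgradients or by a majorization theorem.

Our proof keeps only the intersection half of the first step, and it never determines the structure of an optimal solution. We show that, of \emph{any} two distinct feasible solutions, one can approach the other by an equalizing transfer. Such transfers lead neither out of the set of quadratic optima nor out of a sublevel set of the cost for~$f$. These two sets therefore cannot be at positive distance from each other.

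The ingredients are classical. Equalizing transfers are the Pigou--Dalton transfers of majorization theory \cite{MOA}, and Lemma~\ref{lemma_exchange} is the standard exchange property of base polyhedra \cite{FujishigeBook,Murota}. We prove what we need of both. Looking at the lowest level where two allocations differ is a familiar device for lexicographic and max-min fair allocations \cite{Fujishige1980,BG}, and choosing a closest pair is common in discrete convex analysis \cite{Murota}. Closest in spirit are \cite{Arin}, which studies allocations that admit no equalizing transfer, and \cite{FM1,FM2,Benabbou}, which use such transfers to characterize lexicographic optima. In particular, it is known that a base polytope has exactly one point that admits no equalizing transfer \cite[Theorems~2.1 and~2.4]{FM2}. What we add is the statement about two arbitrary solutions (Lemma~\ref{lemma_key}) and its use to handle weights, ties, and costs that are not smooth or strictly convex in a single argument.

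In short, this article makes two contributions:
\begin{enumerate}
\item We prove the reduction from first principles, for all constraint structures of \cite{SGH} and for both types of variables at once.
\item We show that, with integer variables, the reduction is valid precisely for equal weights. The unrestricted integer statement in \cite[Corollary~1]{SGH} is thus false, and we prove it for all weights for which it is true.
\end{enumerate}

Section~\ref{sec_pre} fixes the notation and Section~\ref{sec_red} contains the proof. Sections~\ref{sec_special} and~\ref{sec_appl} discuss the limits of the reduction and what they mean for applications, and Section~\ref{sec_concl} concludes.

\section{Problem formulation and preliminaries}
\label{sec_pre}

\subsection{Notation and definitions}

Let $\N:=\{1,\ldots,n\}$ and fix $a\in\mathbb{R}^n_{>0}$ and $b\in\mathbb{R}^n$. We write $x(S):=\sum_{i\in S}x_i$ for $S\subseteq\N$, denote the $i^{\text{th}}$ unit vector by $e^i$, and measure distances in the $\ell_1$-norm. The \emph{level} of activity $i$ and the \emph{cost} for a convex function $f:\mathbb{R}\to\mathbb{R}$ are
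\[
\lambda_i(x):=\frac{x_i}{a_i}+b_i
\qquad\text{and}\qquad
\Phi_f(x):=\sum_{i\in\N}a_i f(\lambda_i(x)).
\]
The \emph{quadratic} cost is the one with $f(y)=\frac12y^2$.

A \emph{transfer} of $\epsilon>0$ from $i$ to $k$ replaces $x$ by $x':=x+\epsilon(e^k-e^i)$. It is \emph{equalizing} if $\lambda_k(x)<\lambda_i(x)$ and both new levels $\lambda_k(x')$ and $\lambda_i(x')$ lie in the interval $[\lambda_k(x),\lambda_i(x)]$.

\subsection{Problem classification}
\label{sec_class}

As in \cite{SGH}, the feasible set $\Feas$ is given by the equation $x(\N)=R$, a constraint structure~$\beta$, and a variable type~$\gamma$. Two structures suffice:
\begin{enumerate}
\item \emph{Submodular constraints} (SC): $x(S)\le r(S)$ for all $S\subseteq\N$. Here $r:2^{\N}\to\mathbb{R}$ satisfies $r(\emptyset)=0$, $r(\N)=R$, and $r(S\cap T)+r(S\cup T)\le r(S)+r(T)$ for all $S,T$.
\item \emph{Laminar constraints} (LC): $L_j\le x(\N_j)\le U_j$ for nonempty sets $\N_1,\ldots,\N_m\subseteq\N$, any two of which are disjoint or nested. This includes box constraints (Box), generalized bound constraints, and nested constraints.
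\end{enumerate}
The variables are continuous ($\gamma=\mathrm{C}$) or integer ($\gamma=\mathrm{I}$). For submodular constraints with integer variables, we follow the usual convention that $r$ is integer-valued. Section~\ref{sec_integer} shows that this is necessary. A transfer is \emph{feasible} if its result lies in~$\Feas$.

\section{Reduction of $(a,b,f)$-separable RAPs to quadratic RAPs}
\label{sec_red}

We begin with two standard facts, one on the feasible set and one on the cost.

\begin{lemma}
\label{lemma_exchange}
Let $x,z\in\Feas$ and $x_k<z_k$. Then there is an index $i$ with $x_i>z_i$ such that $x+\epsilon(e^k-e^i)\in\Feas$ for all sufficiently small $\epsilon>0$ if $\gamma=\mathrm{C}$, and for $\epsilon=1$ if $\gamma=\mathrm{I}$.
\end{lemma}
\begin{proof}
We treat submodular constraints here and laminar constraints in Appendix~\ref{app_LC}. Call $S$ \emph{tight} if $x(S)=r(S)$. If $S$ and $T$ are tight, then so is $S\cap T$, because
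\[
x(S\cap T)=r(S)+r(T)-x(S\cup T)\ge r(S)+r(T)-r(S\cup T)\ge r(S\cap T).
\]
As $\N$ is tight, there is thus a smallest tight set $D$ containing~$k$. Since $z(D)\le r(D)=x(D)$ and $z_k>x_k$, some $i\in D$ has $z_i<x_i$. A transfer from $i$ to $k$ raises $x(S)$ only if $k\in S$ and $i\notin S$. Such a set does not contain $D$, so its slack is positive, and at least $1$ if $\gamma=\mathrm{I}$.
\end{proof}

\begin{lemma}
\label{lemma_convex}
Let $f$ be convex and $g$ be strictly convex. An equalizing transfer does not increase $\Phi_f$. If it leaves $\Phi_g$ unchanged, then it leaves $\Phi_f$ unchanged.
\end{lemma}
\begin{proof}
Let $p:=\lambda_k(x)<q:=\lambda_i(x)$. A transfer preserves $\sum_j a_j\lambda_j(x)$, so adding an affine function to $f$ does not affect $\Phi_f(x')-\Phi_f(x)$. We may therefore assume that $f(p)=f(q)=0$. Then $f\le0$ on $[p,q]$ and
\[
\Phi_f(x')-\Phi_f(x)=a_kf(\lambda_k(x'))+a_if(\lambda_i(x'))\le0 .
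\]
Normalized in the same way, $g$ is negative on $(p,q)$. Hence $\Phi_g$ is unchanged only if both new levels lie in $\{p,q\}$, where $f$ vanishes.
\end{proof}

The next lemma is the key step.

\begin{lemma}
\label{lemma_key}
Suppose that $\gamma=\mathrm{C}$, or that $\gamma=\mathrm{I}$ and $a_1=\dots=a_n$. Of any two distinct solutions $x,z\in\Feas$, one admits a feasible equalizing transfer that brings it strictly closer to the other.
\end{lemma}
\begin{proof}
Among all levels $\lambda_j(x)$ and $\lambda_j(z)$ with $x_j\neq z_j$, take the lowest. By symmetry, we may assume that it is $\lambda_k(x)$, so that $x_k<z_k$. Let $i$ be the index from Lemma~\ref{lemma_exchange}. Since $x_i>z_i$, the choice of $k$ gives
\[
\lambda_k(x)\le\lambda_i(z)<\lambda_i(x).
\]
If $\gamma=\mathrm{C}$, a transfer of a sufficiently small $\epsilon$ from $i$ to $k$ is thus equalizing. If $\gamma=\mathrm{I}$, we have $\lambda_i(x)-\lambda_k(x)\ge(x_i-z_i)/a_i\ge1/a_i=1/a_k$, so the transfer of $\epsilon=1$ is equalizing. In both cases, it is feasible and reduces the distance to $z$ by $2\epsilon$.
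\end{proof}

We can now prove the reduction. The only property of the quadratic function that matters is strict convexity.

\begin{theorem}
\label{th_main}
Let $\Feas$ be any feasible set from Section~\ref{sec_class}, and let $a\in\mathbb{R}^n_{>0}$ and $b\in\mathbb{R}^n$, with $a_1=\dots=a_n$ if $\gamma=\mathrm{I}$. If $x^*$ minimizes $\Phi_g$ over $\Feas$ for some strictly convex function $g$, such as $g(y)=\frac12y^2$, then $x^*$ minimizes $\Phi_f$ over $\Feas$ for every convex function~$f$.
\end{theorem}
\begin{proof}
Given any $w\in\Feas$, consider the nonempty sets
\[
\mathcal{X}:=\{x\in\Feas \mid \Phi_g(x)=\Phi_g(x^*),\ \Phi_f(x)=\Phi_f(x^*)\},
\qquad
\mathcal{Z}:=\{z\in\Feas \mid \Phi_f(z)\le\Phi_f(w)\}.
\]
By Lemma~\ref{lemma_convex} and the optimality of $x^*$, no feasible equalizing transfer leads out of $\mathcal{X}$ or out of~$\mathcal{Z}$. Choose $x\in\mathcal{X}$ and $z\in\mathcal{Z}$ at minimum distance. (Such a pair exists: for $\gamma=\mathrm{C}$, the set $\mathcal{Z}$ is closed and $\mathcal{X}=\{x^*\}$ by strict convexity, and for $\gamma=\mathrm{I}$, all distances are integers.) If $x\neq z$, Lemma~\ref{lemma_key} yields a closer pair. Hence $x=z$, and $\Phi_f(x^*)=\Phi_f(z)\le\Phi_f(w)$.
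\end{proof}

For continuous variables, Theorem~\ref{th_main} contains both the reduction \cite[Corollary~1]{SGH} and its version for strictly convex functions \cite[Corollary~3]{SGH}. For integer variables, it gives both statements for equal weights and arbitrary real shifts~$b$.

\section{Results for special cases}
\label{sec_special}

In this section, we account for the two remaining forms of the reduction stated in \cite{SGH}. Nothing here is used in the proof above.

\subsection{Optimization over integer variables}
\label{sec_integer}

Weights are known to cause difficulties for integer variables, for instance in apportionment \cite{Balinski} and in lexicographic optimization \cite[Section~2.9]{FM2}, and the integer results in \cite{SU} are stated for unit weights only. In fact, the assumption in Theorem~\ref{th_main} cannot be relaxed for any weight vector.

\begin{theorem}
\label{th_sharp}
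If the entries of $a\in\mathbb{R}^n_{>0}$ are not all equal, then there are a vector $b$, a convex function $f$, and an integer RAP with box constraints in which no quadratic optimum minimizes $\Phi_f$.
\end{theorem}
\begin{proof}
Say $a_1<a_2$. Take $R=1$ and $0\le x_1,x_2\le1$, and fix $x_j=b_j=0$ for $j>2$. Then $\Feas=\{e^1,e^2\}$. Let $f(y):=\max(0,y)^2$ and, to begin with, $b_j:=-1/(2a_j)$ for $j=1,2$. Then
\[
\Phi_f(e^1)=\frac{1}{4a_1}>\frac{1}{4a_2}=\Phi_f(e^2).
\]
The quadratic cost of $e^j$ is $1/(2a_j)+b_j$ plus a term that does not depend on~$j$, so the two solutions tie. Now decrease $b_1$ slightly. This makes $e^1$ the unique quadratic optimum, while $\Phi_f(e^1)>\Phi_f(e^2)$ persists by continuity.
\end{proof}

The convention that $r$ is integer-valued is needed as well. Let $n=4$, and let $r$ equal $1$ on singletons, $\frac32$ on all pairs except $\{1,2\}$ and $\{3,4\}$, and $2$ on the other nonempty sets. Adding an element to a set of size $0$, $1$, $2$, or $3$ increases $r$ by an amount in $\{1\}$, $\{\frac12,1\}$, $\{0,\frac12\}$, or $\{0\}$ respectively, so $r$ is submodular. The only feasible integer solutions are $(1,1,0,0)$ and $(0,0,1,1)$. For unit weights and $b=(0,2,1,1)$, their levels are $(1,3,1,1)$ and $(0,2,2,2)$. Both have quadratic cost~$6$, but only the second is optimal for $f(y)=\max(0,y-2)$.

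\subsection{Optimization over sets with a given optimality condition}

Theorem~1 of \cite{SGH} asserts the reduction for an arbitrary set $\Feas\subseteq\mathbb{R}^n$ under the following hypothesis (Condition~1 there). For convex functions $\phi_j$ with left and right derivatives $\phi_j^-$ and $\phi_j^+$, a point $x\in\Feas$ minimizes $\sum_j\phi_j(x_j)$ if and only if $\phi_k^+(x_k)\ge\phi_i^-(x_i)$ whenever some transfer from $i$ to $k$ is feasible at~$x$.

For completeness, we recall the deduction from \cite{SGH}, which we do not claim to shorten. At a quadratic optimum $x$, the hypothesis gives $\lambda_k(x)\ge\lambda_i(x)$ for all such pairs. Hence $f^+(\lambda_k(x))\ge f^-(\lambda_i(x))$, which by the hypothesis means that $x$ minimizes~$\Phi_f$.

The gain in Section~\ref{sec_red} is that this hypothesis never has to be established. For integer variables, it is in fact false, even with equal weights. If $\Feas=\{(1,0),(0,1)\}$ and $\phi_1(y)=\phi_2(y)=\frac12y^2$, then $(1,0)$ is optimal and admits a transfer from $1$ to $2$, although $\phi_2^+(0)=0<1=\phi_1^-(1)$. This is where the integer claim in \cite{SGH} goes wrong.

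\section{Impact on applications}
\label{sec_appl}

The applications in \cite{SGH} to power allocation, energy storage, vessel speeds, and speed scaling have continuous variables and are not affected by Theorem~\ref{th_sharp}. Some of them use functions such as $-\log y$ that are not defined on all of~$\mathbb{R}$. Our proof applies without change if $f$ is convex and continuous on an interval that contains all levels of feasible solutions.

The application to stratified sampling is affected. Up to a constant, its objective has the form $\sum_i a_i^2/x_i$, which is $\Phi_f$ for $f(y)=1/y$ and $b=0$, and its variables are integer. For $a=(10,17)$, $R=4$, and $1\le x_1,x_2\le3$, the quadratic optimum is $(1,3)$. Its objective value is $196\frac13$, whereas $(2,2)$ attains $194\frac12$.

\section{Conclusions and outlook}
\label{sec_concl}

We derived the reduction of $(a,b,f)$-separable RAPs to quadratic RAPs from a single exchange, made at the lowest level where two solutions differ. The reduction holds for all weights when the variables are continuous, and exactly for equal weights when they are integer.

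Apart from the existence of a closest pair, the constraints enter the proof of Theorem~\ref{th_main} only through Lemma~\ref{lemma_key}. It may be worthwhile to look for analogues of this lemma with other elementary moves, for example for the bisubmodular polyhedra studied in \cite{SU}.

\appendix

\section{Proof of Lemma~\ref{lemma_exchange} for laminar constraints}
\label{app_LC}

In \cite{SGH}, laminar constraints are recognized as submodular ones through a theorem on cross-free families. The following direct argument avoids that theorem.

Add $\N$ and all singletons to the sets $\N_j$. Ordered by inclusion, these sets form a tree in which each non-singleton is the disjoint union of its children. Let $d:=z-x$, so that $d_k>0$ and $d(\N)=0$. Climb from $\{k\}$ to the first set $A$ with $d(A)\le0$. The child of $A$ that contains $k$ has a positive $d$-sum, so another child has a negative one. From that child, descend through children with negative $d$-sum to a singleton $\{i\}$. Then $x_i>z_i$.

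A transfer from $i$ to $k$ changes only the sums over the sets strictly below $A$ on these two paths. It raises those on the first path, where $x(S)<z(S)$, and lowers those on the second, where $x(S)>z(S)$. For sufficiently small $\epsilon$, and for $\epsilon=1$ if $x$ and $z$ are integer, every constrained sum therefore stays between $x(S)$ and $z(S)$, and thus within its bounds. \qed

\end{document}
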